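# Negative Connectivity and Cluster Structure in Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCA connectivity matrix of Ding and He is a projection of rank $K$ whose negative entries are discarded as noise. Here we prove that the size of these entries alone can force cluster structure, with no model for the data. Let $\sigma$ be their Frobenius norm. If $\sigma\ll1$, the connectivities describe disjoint clusters. This fails at $\sigma\approx1$, but overlapping clusters persist much further. Whenever $\sigma\ll(K/\ln K)^{1/4}$, the principal components can be rotated close to $K$ nonnegative vectors, and the matrix splits approximately into the corresponding rank-one blocks. The bounds do not depend on the number of points. An example from the $E_6$ geometry shows that the exponent $1/4$ cannot be raised beyond $3/11$. Applied to the circle, the result shows that every sum of $N$ cosines with distinct positive integer frequencies takes a value below $-c(N/\ln N)^{1/4}$. The best earlier bound known to us for this problem of Chowla has exponent $1/5-o(1)$.

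## 1. Introduction

Spectral methods look for clusters in the span of a few eigenvectors. Their analysis usually starts from data that have clusters and shows that the eigenvectors reveal them (Ng et al., 2001; Peng et al., 2017). In practice the eigenvectors come first, and one wants to know whether there are clusters behind them.

Ding and He (2004) derive principal components as relaxed indicators for $K$-means clustering. Returning to nonnegative indicators requires an unknown rotation $T$. They avoid $T$ by forming a connectivity matrix and deleting its negative and weak entries.

In this paper we ask what the deleted negative entries tell us. *How much negative connectivity can there be before clusters cease to be guaranteed?* With none, the matrix is a direct sum of nonnegative rank-one blocks (Flor, 1969). We show that there are two further scales: a constant one for disjoint clusters (§2), and a power of $K$ for overlapping clusters (§3). Limiting examples and the application to cosine sums are in §4.

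We fix some notation. For $n$ data points and $K\ge2$, let $\mathbf v_1,\dots,\mathbf v_{K-1}\in\mathbb R^n$ be the leading principal components. They are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. The connectivity matrix and the normalized connectivities are

$$C=VV^T,\qquad V=(\mathbf v_1,\dots,\mathbf v_{K-1},\mathbf 1/\sqrt n),\qquad p_{ij}=c_{ij}/\sqrt{c_{ii}c_{jj}} .$$

We use only that $C$ is an orthogonal projection of rank $K$ with positive diagonal. Write $a^\pm=\max(\pm a,0)$, entrywise for matrices, and $\|\cdot\|$ for Euclidean and Frobenius norms. Thus $\|C\|^2=K$. The **negative connectivity** is

$$\sigma=\|C^-\| .$$

Give point $i$ the mass $\mu(i)=c_{ii}$, so the total mass is $K$. We write $\mu$-weighted sums as integrals, and take norms of functions and kernels in $L^2(\mu)$ and $L^2(\mu\times\mu)$. The isometry $f\mapsto(\sqrt{c_{ii}}f(i))_i$ preserves signs and identifies $C$ with the operator $P$ whose kernel is $p$. We have $p_{xy}=\langle u_x,u_y\rangle$, where $u_x$ is the normalized row of $V$. Hence

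$$|p_{xy}|\le1,\qquad p_{xx}=1,\qquad \int p_{xz}p_{zy}\,d\mu(z)=p_{xy},\qquad \|p^-\|=\sigma. \tag{1}$$

Constants in $O(\cdot)$ are absolute.

## 2. Disjoint clusters

We begin with small $\sigma$. Since $P$ is a projection, $\iint p=\langle1,P1\rangle\le K=\iint p^2$. Therefore $\iint p^+(1-p)\le\iint p^-(1-p)$. The right side is at most $2\iint p^-\le2\sigma K$, so

$$\iint p^2(1-p)\le\iint|p|(1-p)\le4\sigma K. \tag{2}$$

Call $z$ *regular* if $\int p_{xz}^2(1-p_{xz})\,d\mu(x)\le5\cdot10^{-5}$. By Eq.(2), the other points have total mass $O(\sigma K)$.

Let $N_z=\{x:\|u_x-u_z\|\le0.1\}$. For regular $z$, the probability measure $p_{xz}^2\,d\mu(x)$ puts mass at most $0.01$ outside $N_z$. In particular $\mu(N_z)\ge0.99$.

Two regular points cannot satisfy $0.2<\|u_z-u_w\|\le0.4$. Otherwise $N_w$ would be disjoint from $N_z$, with $p_{xz}\ge7/8$ on $N_w$, which puts too much mass outside $N_z$. So $\|u_z-u_w\|\le0.2$ is an equivalence relation on the regular points.

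Set $\pi_{xy}=1$ if $x,y$ lie in the same class, and $\pi_{xy}=0$ otherwise. Within a class $p\ge0.98$, and between classes $p<0.92$. In both cases $(p-\pi)^2=O(p^2(1-p))$. By Eq.(1), pairs containing an irregular point contribute $O(\sigma K)$ to $\iint(p-\pi)^2$. We have proved

**Theorem 2.1.** There are disjoint sets of data points whose co-membership matrix $\pi$ satisfies

$$\sum_{i,j}c_{ii}c_{jj}\,(p_{ij}-\pi_{ij})^2=O(\sigma K). \tag{3}$$

Remarks. (1) Ding and He keep the pairs with $p_{ij}\ge1/2$. By Eq.(3), this rule disagrees with $\pi$ on pairs of total mass $O(\sigma K)$. (2) Measuring distances between normalized rows, with mass $c_{ii}$, is a standard device in spectral partitioning (Lee et al., 2014). (3) For $\sigma$ near 1 the left side of Eq.(3) can be at least $K-4$ for every $\pi$; see §4.

## 3. Overlapping Clusters

We now let a point belong to several clusters. A cluster is represented by a nonnegative unit vector of membership weights. For a set $S$ of pairs $(i,j)$, let $C_S$ equal $C$ on $S$ and zero elsewhere.

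**Theorem 3.1.** Let

$$\gamma=(1+\sigma)\left(\frac{\ln K}{K}\right)^{1/4}.$$

There are nonnegative unit vectors $H=(\mathbf h_1,\dots,\mathbf h_K)$, a $K\times K$ orthogonal matrix $T$, and disjoint sets of pairs $S_1,\dots,S_K$ such that

$$\|H-VT\|^2=O(\gamma K), \tag{4}$$

$$\sum_k\|C_{S_k}-\mathbf h_k\mathbf h_k^T\|^2+\Big\|C-\sum_kC_{S_k}\Big\|^2=O(\gamma K). \tag{5}$$

Eq.(4) supplies the rotation to nonnegative indicators. Eq.(5) says that, although points may be shared, almost every connectivity (counted by squared size) is explained by a single cluster. For example, both errors are $o(K)$ if all $p_{ij}\ge-\varepsilon$ with $\varepsilon=o((K^3\ln K)^{-1/4})$.

Three lines of earlier work are closest.

(a) Error bounds for nonnegative orthonormal frames (Chen et al., 2025) start from a frame that is already nearly nonnegative. Here the existence of that frame is the conclusion. Kitaev (2024) proves dimension-free structure theorems for almost idempotent channels, which correspond to projections whose $\ell_\infty$ operator norm is close to one. Theorem 3.1 allows that norm to grow with $K$.

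(b) In a strongly regular graph with suitable parameters, the common neighbors of an edge nearly form a clique (Metsch, 1991; Babai & Wilmes, 2016). Our cluster vectors are weighted common neighborhoods, and that idea comes from this literature. We assume no regularity, and the entries of $C$ may take any values.

(c) Jin et al. (2025) find cliques in graphs whose least eigenvalue is small in magnitude. Their matrices have $0/1$ entries and a nearly nonnegative spectrum. Ours have a $0/1$ spectrum and nearly nonnegative entries.

The proof occupies the rest of this section. We may assume that $\gamma$ is below a small absolute constant, since otherwise any $H$ and $T$ will do, with all $S_k$ empty. Put $s=1+\sigma$.

### Random four-cycles

We delete the negative connectivities and add a small positive floor:

$$m_{xy}=p_{xy}^++1/K,\qquad b_{xy}=\int m_{xz}m_{zy}\,d\mu(z).$$

Then $|\ln m|\le\ln K$. Also $m=p+f$, where $f=p^-+1/K\ge0$ and $\|f\|\le s$. Since $P^2=P$,

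$$\|b-p\|=O(s^2),\qquad \|b-m\|=O(s^2). \tag{6}$$

Draw four points $(z,w,x,y)$ with density $\rho/Z$ with respect to $\mu^4$, where

$$\rho=m_{xz}m_{xw}m_{yz}m_{yw},\qquad Z=\int\rho=\|b\|^2 .$$

They form a cycle with four *sides* $xz,xw,yz,yw$ and two *diagonals* $e=(z,w)$ and $e'=(x,y)$. The four sides have a common law. Each diagonal has density $b^2/Z$.

**Lemma 3.2.** We have $Z=K+O(s^4)$. The law of a side and the law of a diagonal differ by $O(s^4/K)$ in total variation.

Proof. Consider the signed density $\rho_0=p_{xz}p_{xw}p_{yz}p_{yw}$. By Eq.(1), its marginal on each side and on each diagonal is exactly $p^2$, of total mass $K$. So it suffices to show $\int|\rho-\rho_0|=O(s^4)$.

Expand $\rho$ using $m=p+f$, and bound each factor $p$ by $|p|=p+2p^-$. This gives

$$\int|\rho-\rho_0|\le \mathrm{Tr}(P+F_1)^4-\mathrm{Tr}(P+F_2)^4,$$

where $F_1$ and $F_2$ have kernels $3p^-+1/K$ and $2p^-$. Both have Frobenius norm at most $3s$.

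Now expand the traces. The terms $\mathrm{Tr}P$ cancel. The linear terms are $O(s^2)$, because $\iint pp^-=-\sigma^2$ and $0\le\iint p\le K$. A term with $j\ge2$ factors $F_i$ is at most $(3s)^j$ in absolute value. □

For every pair $e=(z,w)$, define the positive unit vector

$$h_e(x)=\sqrt{m_{xz}m_{xw}/b_{zw}} . \tag{7}$$

Given $e$, the points $x,y$ of the random cycle are independent, each with density $h_e^2$. Define also

$$R=m_{zw}m_{xy}/\sqrt\rho .$$

In a positive rank-one block, the three ways of pairing four points give equal products, so $R=1$. These are the tetrad equations of Spearman (1927). An entropy argument shows that they nearly hold on a random cycle.

**Lemma 3.3.** $\;\mathbb E(\sqrt R-1)^2=O(\gamma^4)$ and $\mathbb E\|h_e-h_{e'}\|^2=O(\gamma^4)$.

Proof. Put $D=-\mathbb E\ln R$. By Lemma 3.2 and $|\ln m|\le\ln K$,

$$D=2\,\mathbb E\ln m(\text{side})-2\,\mathbb E\ln m(\text{diagonal})=O(s^4\ln K/K)=O(\gamma^4). \tag{8}$$

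The arithmetic-geometric mean inequality gives

$$\mathbb ER=\frac1Z\int m_{zw}m_{xy}\sqrt\rho\;\le\;\frac1{2Z}\int m_{zw}m_{xy}\,(m_{xz}m_{yw}+m_{xw}m_{yz})=1,$$

since each of the two products is again a four-cycle. Therefore

$$\mathbb E(\sqrt R-1)^2\le\mathbb E(R-1-\ln R)\le D.$$

For the second claim, draw a fifth point $v$ with density $h_e^2$, independently of $x,y$ given $e$. Then $\langle h_e,h_{e'}\rangle=\mathbb E_v[h_{e'}(v)/h_e(v)]$. By Jensen's inequality,

$$2\,\mathbb E\ln\langle h_e,h_{e'}\rangle\ge\mathbb E\ln\frac{m_{vx}\,m_{vy}\,b_{zw}}{m_{vz}\,m_{vw}\,b_{xy}}=-D .$$

The equality holds because $vx,vy,zw,xy$ all have the law of a diagonal, while $vz,vw$ have the law of a side. Finally, $\|h_e-h_{e'}\|^2=2-2\langle h_e,h_{e'}\rangle\le-2\ln\langle h_e,h_{e'}\rangle$. □

### Identifying the clusters

For a pair $e$, let $S_e$ be the set of pairs $e'=(x,y)$ satisfying

$$\|h_e-h_{e'}\|\le\gamma,\qquad \left|\frac{p_{xy}}{h_e(x)h_e(y)}-1\right|\le\gamma,\qquad\left|\frac{b_{xy}}{h_e(x)h_e(y)}-1\right|\le\gamma. \tag{9}$$

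On the random cycle,

$$\frac{h_e(x)h_e(y)}{b_{xy}}=\frac{m_{zw}}{b_{zw}}\cdot\frac{m_{xy}}{b_{xy}}\cdot\frac1R .$$

A diagonal has density $b^2/Z$. So Eq.(6) shows that $m/b$ and $p/b$, evaluated on a diagonal, have mean squared deviation $O(\gamma^4)$ from 1. With Lemma 3.3, Markov's inequality gives $\Pr(e'\notin S_e)=O(\gamma^2)$.

Write $h\otimes h$ for the kernel $h(x)h(y)$. Call $e$ *good* if

$$\Pr(e'\notin S_e\mid e)=\iint_{S_e^c}(h_e\otimes h_e)^2\le\gamma. \tag{10}$$

A random diagonal is good with probability $1-O(\gamma)$.

**Proposition 3.4.** For good pairs $e$ and $\tilde e$, the distance $\|h_e-h_{\tilde e}\|$ is either at most $2\gamma$ or at least $1$. The first alternative is an equivalence relation with finitely many classes, and their number is $r\ge(1-O(\gamma))K$. Pairs in different classes have disjoint sets $S_e$.

Proof. If the distance exceeds $2\gamma$, then $S_e$ and $S_{\tilde e}$ are disjoint by Eq.(9). Their complements thus cover all pairs. By Eq.(10) and Cauchy–Schwarz,

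$$\langle h_e,h_{\tilde e}\rangle^2=\langle h_e\otimes h_e,\;h_{\tilde e}\otimes h_{\tilde e}\rangle\le2\sqrt\gamma .$$

For small $\gamma$ the distance is then at least 1. Transitivity follows from $4\gamma<1$.

Choose one pair from each class, and denote its vector and set by $h_k$ and $S_k$. Eqs.(9,10) give

$$(1-\gamma)^3\le\iint_{S_k}b^2\le(1+\gamma)^2 .$$

The $S_k$ are disjoint, so the lower bound makes $r$ finite.

If $e$ is in class $k$, then $\|h_e\otimes h_e-h_k\otimes h_k\|\le4\gamma$. Hence $\Pr(e'\notin S_k\mid e)\le(\sqrt\gamma+4\gamma)^2=O(\gamma)$. It follows that $e'\in\bigcup_kS_k$ with probability $1-O(\gamma)$. But $e'$ has density $b^2/Z$, so this probability is at most $r(1+\gamma)^2/Z$. Lemma 3.2 now gives the bound on $r$. □

### Recovering the rotation

We return to matrices through the isometry of §1. Keep $\min(r,K)$ of the classes and put $B_k=C_{S_k}$. For these classes, Eqs.(9,10) give

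$$B_k\ge0,\qquad\|B_k-\mathbf h_k\mathbf h_k^T\|^2\le\gamma^2+\gamma,\qquad(1-\gamma)^3\le\|B_k\|^2\le(1+\gamma)^2 .$$

If $r<K$, fill the remaining $O(\gamma K)$ places with arbitrary nonnegative unit vectors and empty sets. Since the $S_k$ are disjoint, $\|C-\sum_kB_k\|^2=K-\sum_k\|B_k\|^2$. This proves Eq.(5).

For Eq.(4), form the $n\times nK$ matrix $B=(B_1,\dots,B_K)$. Let $U$ be the $K\times nK$ block-diagonal matrix with blocks $\mathbf h_k^T$. Then

$$UU^T=I,\qquad\|B-HU\|^2=O(\gamma K),\qquad\|B\|^2=K+O(\gamma K). \tag{11}$$

Because $HU$ has rank at most $K$, the $K$ largest squared singular values of $B$ sum to at least $(1-O(\gamma))K$. By Cauchy–Schwarz, $G=BB^T$ satisfies $\|G\|^2\ge(1-O(\gamma))K$.

Let $M$ be the matrix corresponding to the kernel $m$, so that $M^2$ corresponds to $b$. Entrywise we have $\sum_kB_k\le M$, and hence $0\le G=\sum_kB_kB_k^T\le M^2$. Therefore

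$$\|M^2-G\|^2\le\|M^2\|^2-\|G\|^2=Z-\|G\|^2=O(\gamma K).$$

With Eq.(6), this gives $\|G-C\|^2=O(\gamma K)$. We draw two consequences.

First, $2\,\mathrm{Tr}(CG)=\|G\|^2+K-\|G-C\|^2\ge(2-O(\gamma))K$. Thus $\|(I-C)B\|^2=\|B\|^2-\mathrm{Tr}(CG)=O(\gamma K)$. By Eq.(11), also $\|(I-C)H\|^2=O(\gamma K)$.

Second, $\|V^TGV-I\|^2=O(\gamma K)$. So the singular values $\tau_k$ of $V^TB$ satisfy

$$\sum_k(\tau_k-1)^2\le\sum_k(\tau_k^2-1)^2=O(\gamma K).$$

The vector of ordered singular values is 1-Lipschitz in the Frobenius norm (Mirsky, 1960). By Eq.(11), the singular values of $V^TH$ are therefore also within squared distance $O(\gamma K)$ of $(1,\dots,1)$. Its orthogonal polar factor $T$ then satisfies $\|V^TH-T\|^2=O(\gamma K)$.

Since $\|H-VT\|^2=\|(I-C)H\|^2+\|V^TH-T\|^2$, Theorem 3.1 follows. □

The construction takes polynomial time. Apart from the padding, each cluster is the normalized geometric mean of two columns of $M$.

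## 4. Examples

Every orthogonal projection that fixes $\mathbf 1$ is the connectivity matrix of a data set. One takes as features an orthonormal basis of the part of its range orthogonal to $\mathbf 1$.

### Two-way layouts

Place the points on an $\ell\times\ell$ grid, and let $C$ project onto the span of the row and column indicators. Then $K=2\ell-1$. Distinct points in a common row or column have $p_{ij}=(\ell-1)/(2\ell-1)$. All other distinct points have $p_{ij}=-1/K$. One finds $\sigma=1-1/\ell$.

Every off-diagonal $p_{ij}$ is below $1/2$. So for every $0/1$ matrix $\pi$, the left side of Eq.(3) is at least $K-\sum_ic_{ii}^2\ge K-4$. Thresholding at $1/2$ leaves only isolated points. Yet the rows and columns are overlapping clusters of the kind given by Theorem 3.1.

### The $E_6$ geometry

The next example has little negative connectivity, but contains no approximate block at all.

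**Proposition 4.1.** As $q\to\infty$ through prime powers, there are connectivity matrices with $K\sim q^{11}$ and $\sigma\sim K^{3/11}$ such that

$$\|C_S-\mathbf h\mathbf h^T\|^2\ge1-o(1)$$

uniformly over all sets of pairs $S$ and all nonnegative unit vectors $\mathbf h$.

Proof. We use the following facts about the collinearity graph $E_{6,1}(q)$ (Brouwer & Van Maldeghem, 2022).

- It is strongly regular, with $n\sim q^{16}$ vertices and degree $d\sim q^{11}$. Its other eigenvalues are $\theta=q^8+q^7+q^6+q^5+q^4-1$ and $\tau=-q^3-1$.
- Two distinct nonadjacent points have $O(q^6)$ common neighbors. Two adjacent points lie on a unique line, which has $q+1$ points.
- The neighborhood of a point is the half-spin graph $D_{5,5}(q)$ with each vertex replaced by a $q$-clique, one for each line through the point. Two distinct vertices of $D_{5,5}(q)$ have $O(q^5)$ common neighbors.

In particular, three points not on a common line have $O(q^6)$ common neighbors.

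With $A$ the adjacency matrix, the projection onto the span of $\mathbf 1$ and the $\theta$-eigenspace is

$$C=\frac{A-\tau I-(d-\theta)\mathbf 1\mathbf 1^T/n}{\theta-\tau}.$$

Its entries are asymptotic to $q^{-5}$ on the diagonal, $q^{-8}$ on edges, and $-q^{-13}$ elsewhere. Hence $K\sim q^{11}$ and $\sigma\sim q^3$.

Fix $t>1$, and draw points independently with probabilities $h_i^2$. A pair with $h_ih_j>tc_{ij}^+$ contributes at least $(1-1/t)^2h_i^2h_j^2$ to the squared error, whether or not it lies in $S$. It suffices to show that the other pairs have probability $o(1)$, and then to let $t\to\infty$.

Among those other pairs, the diagonal ones have probability $O(tq^{-5})$, and the non-edges have probability zero. The rest are edges with $h_ih_j\le2tq^{-8}$. Fewer than $q^2$ points lie outside $X=\{i:h_i^2\le q^{-2}\}$, so the edges of this kind meeting them have probability $O(q^2\cdot q^{11}\cdot t^2q^{-16})=o(1)$.

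Each remaining edge has both ends in $X$ and one end in $Y=\{j:h_j^2\le2tq^{-8}\}$. Let $\alpha$ be the probability that $i\in X$, $j\in Y$ and $i,j$ are adjacent. By Jensen's inequality, $\alpha^3$ is at most the probability that three random points lie in $X$ and are all adjacent to a fourth lying in $Y$. Separating the case where the three lie on a common line gives

$$\alpha^3\le(q+2)q^{-2}+O(q^6)\cdot2tq^{-8}=o(1).\qquad\square$$

### Circles and spheres

Proposition 3.4 makes the clusters a discrete family, so a continuous symmetry cannot move one cluster to another. This forces negative connectivity on connected symmetric domains.

**Theorem 4.2.** Let a compact connected group act continuously and transitively on a compact Hausdorff space with invariant probability measure $\nu$. Let $\Phi$ be the kernel of the orthogonal projection in $L^2(\nu)$ onto an invariant space of continuous real functions of dimension $K\ge2$. Then, for an absolute constant $c>0$,

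$$1+\|\Phi^-\|_{L^2(\nu\times\nu)}\ge c\,(K/\ln K)^{1/4}.$$

Proof. Invariance gives $\Phi(x,x)=K$. So $p=\Phi/K$ and $\mu=K\nu$ satisfy Eq.(1), with $\sigma=\|\Phi^-\|_{L^2(\nu\times\nu)}$. The proofs of Lemmas 3.2 and 3.3 and Proposition 3.4 do not use finiteness of the set of points.

Suppose $\gamma$ is below a small absolute constant. If $e$ is good, so is each translate $ge$. The function $g\mapsto\|h_{ge}-h_e\|$ is continuous, vanishes at the identity, and avoids the interval $(2\gamma,1)$. By connectedness it is always at most $2\gamma$.

Averaging over the group shows that $h_e$ is within $2\gamma$ of a positive constant function, whose norm lies in $[1-2\gamma,1]$. Any two good vectors are therefore within $6\gamma$ of each other, so there is only one class. This contradicts $r\ge(1-O(\gamma))K>1$. □

**Corollary 4.3.** Let $F(x)=\sum_{a\in\mathcal A}\cos(2\pi ax)$, where $\mathcal A$ is a set of $N\ge2$ positive integers. Then, for an absolute constant $c'>0$,

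$$-\min_xF(x)\;\ge\;\|F^-\|_{L^2[0,1]}\;\ge\;c'\,(N/\ln N)^{1/4}.$$

Proof. Apply Theorem 4.2 to the span of the sines and cosines with frequencies in $\mathcal A$. Here $K=2N$ and $\Phi(x,y)=2F(x-y)$, so $\sigma=2\|F^-\|_2$. Also $F$ has mean zero and a Fourier coefficient equal to $1/2$, so $\sigma\ge2\|F^-\|_1=\|F\|_1\ge1/2$. Thus $1+\sigma\le3\sigma$. □

Chowla (1965) conjectured that $-\min F$ is always at least of order $\sqrt N$. Ruzsa (2004) proved the lower bound $\exp(c\sqrt{\ln N})$. The first polynomial bounds are due to Jin et al. (2025) and Bedert (2025). The strongest known to us is Bedert's $N^{1/5-o(1)}$. Corollary 4.3 has a larger exponent, and it holds already for the root mean square of the negative part.

## Discussions

Negative connectivity can be computed from the principal components before any clustering is attempted. A value $\sigma\ll1$ certifies disjoint clusters, and a value $\sigma\ll(K/\ln K)^{1/4}$ certifies overlapping ones. These are statements about the PCA subspace. The memberships are weighted, and we do not claim that they minimize the $K$-means objective.

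We have not determined the exact exponent at which the block structure of Eq.(5) can disappear. It lies between $1/4=0.25$ and $3/11\approx0.273$. Proposition 4.1 concerns the blocks only, so the rotation of Eq.(4) might exist over a longer range.
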